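# A Short Proof of the Joint Compressive Sensing Guarantee for Multi-Frequency Spherical Near-Field Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the broadband recovery guarantee of Valdez, Rezac, Wakin, and Gordon. The setting is theirs: a band-limited field, bounded noise, and independent random samples from a Gauss-Legendre grid at evenly spaced frequencies. The proof uses no restricted isometry theorem, chaining, or hierarchy of thresholds. Its core is one greedy sequence, one union bound, and a comparison of quantiles. We also give a short proof of the required bound on Wigner functions. One line of aliasing then yields a sharper form of the companion bound on the sparse representation error, for coefficients that share a common support and are smooth and periodic in frequency.**

***Index Terms*—Compressed sensing, bounded orthonormal systems, Wigner D-functions, broadband antennas, near-field measurements.**

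## I. Introduction

A spherical near-field measurement determines the radiation pattern of an antenna through its Wigner D-function coefficients (WDFCs). Repeating the measurement at every frequency of a wide band is slow. Valdez, Rezac, Wakin, and Gordon [1] showed that the whole band can be treated as a single compressive sensing (CS) problem. Their main result has two parts. The first [1, Th. 8] bounds the error of $\ell_1$ recovery from random position-frequency samples. The second [1, Th. 9] bounds the sparse representation error that appears in the first.

The recovery guarantee rests on two substantial results: the restricted isometry property (RIP) of bounded orthonormal systems (BOSs), and a uniform inequality for Jacobi polynomials. In this article we prove both parts of the main result without assuming either one.

Section II fixes the measurement model, Section III states the results, and Section IV concludes. All proofs are in Section V.

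### A. Notation

Bold letters denote vectors and matrices, $^*$ is the Hermitian adjoint, and $\mathrm{i}=\sqrt{-1}$. For a probability measure $\nu$ on a finite set $T$ and $F:T\to\mathbb C$, we write $\|F\|_\nu^2=\sum_t\nu(t)|F(t)|^2$ and $\|F\|_\infty=\max_t|F(t)|$. Given samples $t_1,\dots,t_M$, the empirical measure $\widehat\rho$ assigns mass $1/M$ to each, counted with multiplicity.

### B. Problem Statement

*Problem 1:* Let the columns of $\boldsymbol A\in\mathbb C^{N_D\times N_f}$ hold the WDFCs of a device at $N_f$ evenly spaced frequencies. Estimate $\boldsymbol A$ from $M$ noisy measurements, each taken at one position and one frequency.

### C. Approach and Contributions

Recovery requires only a *lower* bound on the sampled energy of a function $F$. We obtain one in three steps.

1. Greedily approximate $F$ by functions $G_0,G_1,\dots$, where $G_r$ is described by $r$ symbols. The uniform errors $\delta_r$ have a small sum of squares.
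2. By a union bound, the $r$-th largest block of values of $G_r$ is no larger than the corresponding block of its samples. The same then holds for $F$, up to $2\delta_r$.
3. Square and sum over $r$.

Matching the $r$-th iterate with the $r$-th quantile removes the usual decomposition into scales. The argument needs a finite sampling domain, which is the case in [1]. It does not give the upper inequality of the RIP, which the guarantee does not need.

Apart from elementary analysis and probability, we assume only the orthogonality of Wigner functions and the exactness of Gauss-Legendre quadrature.

### D. Prior Work

*1) Sparse Recovery:* The main text of [1] derives its guarantee from the discrete BOS of [2], the RIP theorem [3, Th. 12.31], and the recovery theorem [3, Th. 6.12]. That RIP theorem builds on [4] and uses symmetrization, Dudley's inequality, covering estimates, and a deviation inequality for empirical processes. Haviv and Regev [5] gave an elementary argument for subsampled unitary matrices. It combines nets at many scales, a partition by first threshold crossing, and control of exceptional sets.

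The closest work is that of Burstein, Iosevich, and Krause [6], [7]. In [6] they use entropic descent to prove the RIP with $O(s\log(2eN/s)\log(2s))$ rows of a unitary matrix whose entries have equal modulus, with polynomially small failure probability. In their method, as set out in [7], one entropy potential pays for corrections made at a hierarchy of thresholds. The use of a single potential for this problem, and the resulting saving of a logarithm, are due to them. Our simplification is to dispense with the hierarchy and to compare quantiles instead.[^1]

Several other ingredients are borrowed. Our update and its potential inequality are those of the exponentiated gradient algorithm [8]. Counting the outputs of a learning algorithm goes back to sample compression [9], and [10] uses it to bound covering numbers. That a lower bound suffices for recovery is familiar from the restricted eigenvalue and small-ball methods [11], [12]. The final cone argument is standard [3, Ch. 4].

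*2) Wigner Functions and Smoothness:* The bound in Lemma 7 below is due, up to its constant, to Haagerup and Schlichtkrull [13]. Like them, we integrate over a circle. We replace their saddle point analysis and gamma function inequalities with log-concavity and Chebyshev's inequality. The aliasing identity behind Theorem 4 is classical; see [14, Ch. 4].

[^1]: Our account of [6], [7] rests on their stated results and summaries of method, not on a line-by-line comparison. The supplementary proofs of [1] and the text of [2] were not available to us.

## II. Background

### A. Wigner D-Functions

Let $0\le n\le n_{\max}$ and $|m|,|\mu|\le n$. We index the triples $(n,m,\mu)$ by $\ell$. Their number is

$$N_D=\tfrac13(n_{\max}+1)(2n_{\max}+1)(2n_{\max}+3).$$

With $c=\cos(\beta/2)$ and $\varsigma=\sin(\beta/2)$, the real functions $d_n^{\mu m}$ are defined by

$$\binom{2n}{n+m}^{1/2}(cX-\varsigma Y)^{n+m}(\varsigma X+cY)^{n-m}=\sum_{\mu=-n}^{n}(-1)^{\mu-m}d_n^{\mu m}(\beta)\binom{2n}{n+\mu}^{1/2}X^{n+\mu}Y^{n-\mu}.\tag{1}$$

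Expanding (1) gives Wigner's explicit sum, in the normalization of the orthogonality relation [1, Eq. (6)]. The expansion also shows that $d_n^{\mu m}d_{n'}^{\mu m}$ is a polynomial in $\cos\beta$ of degree at most $n+n'$. The classical orthogonality relation [15] is

$$\int_0^\pi d_n^{\mu m}(\beta)\,d_{n'}^{\mu m}(\beta)\sin\beta\,\mathrm d\beta=\frac{2\delta_{nn'}}{2n+1}.\tag{2}$$

### B. Linear Inverse Problem Formulation

On the Gauss-Legendre grid [16], each of $\alpha,\gamma$ takes $2n_{\max}+1$ equispaced values in $[0,2\pi)$. The polar angle takes $n_{\max}+1$ values $\beta_b$, whose cosines are the Gauss-Legendre nodes. The corresponding weights $\omega_b>0$ integrate polynomials of degree at most $2n_{\max}+1$ exactly on $[-1,1]$.

Let $T$ be the set of points $t=(\alpha,\beta_b,\gamma,i)$, where $i\in\{1,\dots,N_f\}$ is the frequency index. Under the sampling distribution $\rho$, the four coordinates are independent, $\alpha,\gamma,i$ are uniform, and

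$$\rho(\beta=\beta_b)=\frac{\omega_b}{C_g\sin\beta_b},\qquad C_g=\sum_b\frac{\omega_b}{\sin\beta_b}.\tag{3}$$

For $0\le k<N_f$, the joint BOS (JBOS) of [1] consists of the $N=N_DN_f$ functions

$$\phi_{\ell,k}(t)=\sqrt{\frac{C_g(2n+1)\sin\beta}{2}}\;e^{-\mathrm i\mu\alpha}d_n^{\mu m}(\beta)e^{-\mathrm im\gamma}\,e^{-2\pi\mathrm ik(i-1)/N_f}.\tag{4}$$

These are orthonormal for $\rho$. Indeed, averaging over $\alpha,\gamma,i$ separates different $\mu,m,k$, and the remaining sum over $b$ evaluates (2) exactly.[^2]

Let $\boldsymbol U_F$ be the unitary DFT matrix and $\boldsymbol B=N_f^{-1/2}\boldsymbol A\boldsymbol U_F^*$, so that

$$A_{\ell,i}=\sum_{k=0}^{N_f-1}B_{\ell,k}\,e^{-2\pi\mathrm ik(i-1)/N_f}.\tag{5}$$

Draw $t_1,\dots,t_M$ independently from $\rho$, and let $\boldsymbol\Phi\in\mathbb C^{M\times N}$ hold the values of the functions (4) at these points. The measurements are

$$\boldsymbol y=\boldsymbol\Phi\,\mathrm{vec}(\boldsymbol B)+\boldsymbol\eta,\qquad\|\boldsymbol\eta\|_\infty\le\eta_0.\tag{6}$$

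[^2]: In [1], the distribution is specified by reference to [2]. The polar weights (3) are forced by the grid and normalization used in [1]. Orthonormality of the functions with $\mu=m=0$ makes the numbers $C_g\sin\beta_b\,\rho(\beta=\beta_b)$ an interpolatory quadrature rule, so they equal $\omega_b$.

### C. Sparsity Model

*Definition 1 (Best $s$-Sparse Approximation Error):* For $\boldsymbol x\in\mathbb C^N$, $\sigma_s(\boldsymbol x)_1$ is the $\ell_1$ distance from $\boldsymbol x$ to the set of vectors with at most $s$ nonzero entries.

The estimate $\mathrm{vec}(\widehat{\boldsymbol B})$ is any solution of quadratically constrained basis pursuit,

$$\underset{\boldsymbol z\in\mathbb C^N}{\text{minimize}}\ \|\boldsymbol z\|_1\quad\text{subject to}\quad M^{-1/2}\|\boldsymbol\Phi\boldsymbol z-\boldsymbol y\|_2\le\eta_0,\tag{7}$$

and $\widehat{\boldsymbol A}=\sqrt{N_f}\,\widehat{\boldsymbol B}\boldsymbol U_F$. The factor $M^{-1/2}$ is the usual BOS normalization; compare [1, Remark 7].

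## III. Theoretical Analysis

### A. Recovery in the Joint BOS

*Theorem 2 (JBOS Recovery):* There is a universal constant $C'$ with the following property. In the setting of Section II, let $N=N_DN_f\ge2$, let $s$ be a positive integer, let $q>0$, and suppose that

$$M\ge C'N_D^{1/6}\,s\,(q+\ln N)\ln N.\tag{8}$$

Then, with probability at least $1-N^{-q}$, simultaneously for every $\boldsymbol A$ and every noise vector in (6),

$$\|\boldsymbol A-\widehat{\boldsymbol A}\|_F\le\sqrt{\frac{N_f}{s}}\,\sigma_s(\mathrm{vec}(\boldsymbol B))_1+12\sqrt{N_f}\,\eta_0.\tag{9}$$

*Proof:* See Section V-C.

*Remark 3:* Take $q=\ln^3N$. Since $(q+\ln N)\ln N\le4\ln^4N$, we obtain [1, Th. 8] in full: a constant multiple of $N_D^{1/6}s\ln^4N$ samples suffices, with failure probability at most $N^{-\ln^3N}$. That theorem is vacuous for $N=1$. The case $N_f=1$ gives the single-frequency bound of [1, Th. 6]. For fixed $q$, condition (8) needs only two logarithms.

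### B. Sparse Representation Error

As in [1, Eq. (34)], rescale the band so that the $i$-th frequency corresponds to $\zeta_i=-\pi+2\pi(i-1)/N_f$. Let $a_\ell(\zeta)$ be the windowed, $2\pi$-periodized WDFCs, so that $A_{\ell,i}=a_\ell(\zeta_i)$.

*Theorem 4 (Compressibility):* Let $p>1$. Suppose that $\boldsymbol A$ has at most $s_{\max}$ nonzero rows and that each periodic function $a_\ell$ is $\lceil p\rceil$ times continuously differentiable. Put $\kappa_p=\max_{\ell,\zeta}|a_\ell^{(\lceil p\rceil)}(\zeta)|$. Then, for every positive integer $j$,

$$\sigma_{(2j+1)s_{\max}}(\mathrm{vec}(\boldsymbol B))_1\le\frac{2\kappa_p\,s_{\max}}{(p-1)\,j^{p-1}}.\tag{10}$$

*Proof:* See Section V-D.

The hypotheses of [1, Th. 9] imply these for every $p$. With $\kappa'(p)=2\kappa_p/(p-1)$, the bound (10) is smaller than the bound $\kappa'(p)N_fN_D^{1/2}s_{\max}/j^{p-2}$ stated there by the factor $jN_fN_D^{1/2}$. The second bound of that theorem follows from $s_{\max}\le N_D$. The parity of $N_f$ plays no role.

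Substituting (10) into (9) gives the combined guarantee.

*Corollary 5:* Under the hypotheses of Theorems 2 and 4 with $s=(2j+1)s_{\max}$, with probability at least $1-N^{-q}$,

$$\frac{\|\boldsymbol A-\widehat{\boldsymbol A}\|_F}{\sqrt{N_f}}\le\frac{\kappa_p\sqrt{2s_{\max}}}{(p-1)\,j^{p-1/2}}+12\eta_0.$$

### C. The Two Estimates Behind Recovery

Theorem 2 follows from two lemmas. The first holds on any finite set and does not involve orthogonality.

*Lemma 6 (Lower Bound on Sampled Energy):* Let $\rho$ be a probability measure on a finite set $T$, and let $\psi_1,\dots,\psi_J:T\to\mathbb C$ have modulus at most one. Fix $0<\varepsilon\le1$ and a positive integer $q$, and put

$$L=9|T|/\varepsilon^2,\qquad\theta=(8\ln L)/M.$$

With probability at least $1-2L^{-q}$ over $M$ independent samples from $\rho$, every convex combination $F$ of $\psi_1,\dots,\psi_J$ satisfies

$$\|F\|_\rho^2\le8\|F\|_{\widehat\rho}^2+16\varepsilon^2+(q+16\ln J)\,\theta.\tag{11}$$

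*Proof:* See Section V-A.

*Lemma 7 (Wigner Function Bound):* For all integers $n\ge0$ and $|m|,|\mu|\le n$, and all $\beta\in[0,\pi]$,

$$\sin\beta\;d_n^{\mu m}(\beta)^2\le\frac{64}{\pi\sqrt{2n+1}}.$$

*Proof:* See Section V-B.

## IV. Conclusion

We proved the joint recovery guarantee of [1] with its full sample bound and success probability, and sharpened the accompanying compressibility estimate. Because the sampling grid is finite and recovery needs only a lower bound, a direct comparison of quantiles can replace the RIP. We have not optimized $C'$, and the results do not address the low-rank or polychromatic models of [1].

## V. Proofs

### A. Proof of Lemma 6

Let $R=\lfloor1/\theta\rfloor$. If $q>R$, then $q\theta>1$ and (11) is trivial. So assume $1\le q\le R$.

For a probability measure $\nu$ on $T$ and $0<y\le1$, define the quantile

$$Q_\nu(F,y)=\max\{\tau\ge0:\nu(|F|\ge\tau)\ge y\}.$$

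As a function of $y$, it lists the values of $|F|$ in decreasing order, each on an interval whose length is its mass. Hence it is nonincreasing, and

$$\int_0^1Q_\nu(F,y)^2\,\mathrm dy=\|F\|_\nu^2,\qquad|Q_\nu(F,y)-Q_\nu(G,y)|\le\|F-G\|_\infty.\tag{12}$$

*1) The Greedy Sequence:* Fix an $\varepsilon$-net $Z$ of the closed unit disc. By comparing areas, we may take $|Z|\le(1+2/\varepsilon)^2\le9/\varepsilon^2$. A *word* is a finite sequence of pairs $(t,z)\in T\times Z$, so there are at most $L^r$ words of length $r$.

Each word $w$ defines a function $G_w$ as follows. Start with the uniform probability vector $\boldsymbol p$ on $\{1,\dots,J\}$, and write $G=\sum_kp_k\psi_k$. On reading $(t,z)$, replace $\boldsymbol p$ by

$$p_k'=\frac{p_ke^{v_k}}{\sum_{k'}p_{k'}e^{v_{k'}}},\qquad v_k=\mathrm{Re}\big(\overline{\xi}\,\psi_k(t)\big),\qquad\xi=z-G(t).$$

Let $G_w$ be the final $G$. It depends only on $w$, and not on the samples.

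Now let $F=\sum_k\lambda_k\psi_k$ be a convex combination. The potential $\Psi(\boldsymbol p)=\sum_k\lambda_k\ln(1/p_k)$ is nonnegative and starts at $\ln J$. Since $|v_k|\le|\xi|$, Hoeffding's lemma gives $\ln\sum_kp_ke^{v_k}\le\sum_kp_kv_k+|\xi|^2/2$. Therefore

$$\Psi(\boldsymbol p)-\Psi(\boldsymbol p')\ge\mathrm{Re}\big(\overline\xi\,(F(t)-G(t))\big)-\tfrac12|\xi|^2=\tfrac12|F(t)-G(t)|^2-\tfrac12|F(t)-z|^2.$$

At every step, choose $t$ to maximize $|F(t)-G(t)|$, and choose $z\in Z$ within $\varepsilon$ of $F(t)$. Let $G_r$ be the function after $r$ steps, and put $\delta_r=\|F-G_r\|_\infty$. Telescoping gives

$$\sum_{r=0}^R\delta_r^2\le2\ln J+(R+1)\varepsilon^2\le2\ln J+2\varepsilon^2/\theta.\tag{13}$$

*2) The Union Bound:* For a word $w$ of length $r\in[q,R]$, let $E_w=\{t:|G_w(t)|\ge Q_\rho(G_w,r\theta)\}$. Then $\rho(E_w)\ge r\theta$, so the number $X$ of samples in $E_w$ satisfies

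$$\mathbb E\,e^{-X}=\big(1-(1-e^{-1})\rho(E_w)\big)^M\le e^{-Mr\theta/2}.$$

By Markov's inequality, $X<Mr\theta/4$ has probability at most $e^{-Mr\theta/4}=L^{-2r}$. Summing over words gives total failure probability at most $\sum_{r\ge q}L^{-r}\le2L^{-q}$. Outside this failure event, every such word has $\widehat\rho(E_w)\ge r\theta/4$, and hence

$$Q_\rho(G_w,r\theta)\le Q_{\widehat\rho}(G_w,r\theta/4).\tag{14}$$

*3) The Sum:* Apply (14) to $G_r$ and use (12) on each side. For every $F$ and every $q\le r\le R$,

$$Q_\rho(F,r\theta)\le Q_{\widehat\rho}(F,r\theta/4)+2\delta_r.$$

Quantiles are nonincreasing, $|F|\le1$, and $(R+1)\theta>1$. Comparing the integrals in (12) with Riemann sums therefore gives

$$\begin{aligned}\|F\|_\rho^2&\le q\theta+\theta\sum_{r=q}^RQ_\rho(F,r\theta)^2\\&\le q\theta+2\theta\sum_{r=q}^RQ_{\widehat\rho}(F,r\theta/4)^2+8\theta\sum_{r=q}^R\delta_r^2\\&\le q\theta+8\|F\|_{\widehat\rho}^2+16\theta\ln J+16\varepsilon^2,\end{aligned}$$

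where the last line also uses (13). ∎

### B. Proof of Lemma 7

We may assume $n\ge1$ and $0<\beta<\pi$. Write $b_k(y)=\binom{2n}{k}y^k(1-y)^{2n-k}$, and set

$$H=\sqrt{b_{n+m}},\qquad u=\frac{n+\mu+1/2}{2n+1},\qquad a=\sin\beta\,\sqrt{u(1-u)}.$$

In (1), put $X=\sqrt u\,e^{\mathrm i\vartheta}$ and $Y=\sqrt{1-u}$. Then $|cX-\varsigma Y|^2=y(\vartheta)$ and $|\varsigma X+cY|^2=1-y(\vartheta)$, where $y(\vartheta)=c^2u+\varsigma^2(1-u)-a\cos\vartheta$. The left side of (1) thus has modulus $H(y(\vartheta))$. Taking the Fourier coefficient of order $n+\mu$ gives, for every $\epsilon>0$,

$$|d_n^{\mu m}(\beta)|\sqrt{b_{n+\mu}(u)}\le\frac1\pi\int_0^\pi H(y(\vartheta))\,\mathrm d\vartheta\le\epsilon\|H\|_\infty+\frac{\|H\|_1}{\pi a\epsilon},\tag{15}$$

with norms taken on $[0,1]$. For the second inequality, the set where $\sin\vartheta<\epsilon$ has length at most $\pi\epsilon$, and elsewhere $y'(\vartheta)\ge a\epsilon$.

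The function $H$ is log-concave. If $y_*$ is its maximizer, then $H(y_*)H(y)\le H((y+y_*)/2)^2$. Integrating over $y$ and using the beta integral gives

$$\|H\|_\infty\|H\|_1\le2\int_0^1b_{n+m}(y)\,\mathrm dy=\frac{2}{2n+1}.$$

Optimizing $\epsilon$ in (15) now yields

$$d_n^{\mu m}(\beta)^2\,b_{n+\mu}(u)\le\frac{8}{\pi a(2n+1)}.\tag{16}$$

The binomial distribution with parameters $(2n,u)$ has mode $\lfloor(2n+1)u\rfloor=n+\mu$. Its variance is

$$\Delta^2=2nu(1-u)\ge\frac{n(2n+1/2)}{(2n+1)^2}\ge\frac14.$$

By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $4\Delta+1\le6\Delta$ integers. Hence $b_{n+\mu}(u)\ge1/(8\Delta)$. Inserting this into (16) gives

$$\sin\beta\;d_n^{\mu m}(\beta)^2\le\frac{64\sqrt{2n}}{\pi(2n+1)}\le\frac{64}{\pi\sqrt{2n+1}}.\qquad∎$$

### C. Proof of Theorem 2

We may assume $s\le N$, since the case $s=N$ implies the result for larger $s$.

*1) The Uniform Bound:* The function $g(x)=(1-x^2)^{-1/2}$ is a power series in $x^2$ with positive coefficients, so its even derivatives are positive on $(-1,1)$. Let $P$ be the polynomial of degree at most $2n_{\max}+1$ that matches $g$ and $g'$ at the Gauss-Legendre nodes. Hermite's remainder formula gives $P\le g$ on $(-1,1)$, so

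$$C_g=\sum_b\omega_bP(\cos\beta_b)=\int_{-1}^1P\le\int_{-1}^1g=\pi.$$

By Lemma 7 and the inequality $(2n_{\max}+1)^3\le6N_D$,

$$|\phi_{\ell,k}|^2\le32\sqrt{2n_{\max}+1}\le K^2:=44N_D^{1/6}.$$

*2) The Lower Bound:* Apply Lemma 6 to the $J=4N$ functions $(\pm1\pm\mathrm i)\phi_{\ell,k}/(\sqrt2K)$, with $\varepsilon^2=1/(1024K^2s)$ and with $\lceil q\rceil$ in place of $q$. Since $N\le|T|\le3N$ and $N\ge2$, we have $2N\le L\le N^{23}$. The failure probability is therefore at most $2(2N)^{-\lceil q\rceil}\le N^{-q}$.

The square with vertices $\pm1\pm\mathrm i$ contains the unit disc. Hence, for every $\boldsymbol h\ne\boldsymbol0$, the function $\sum_{\ell,k}h_{\ell,k}\phi_{\ell,k}/(\sqrt2K\|\boldsymbol h\|_1)$ is a convex combination of the $4N$ functions. By orthonormality, (11) becomes

$$\|\boldsymbol h\|_2^2\le\frac8M\|\boldsymbol\Phi\boldsymbol h\|_2^2+\left(\frac1{32s}+\frac{16K^2(\lceil q\rceil+16\ln(4N))\ln L}{M}\right)\|\boldsymbol h\|_1^2.$$

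We have $\lceil q\rceil+16\ln(4N)\le50(q+\ln N)$ and $\ln L\le23\ln N$. So (8), with a large enough universal $C'$, makes the coefficient of $\|\boldsymbol h\|_1^2$ at most $1/(16s)$. Thus, for all $\boldsymbol h\in\mathbb C^N$,

$$\|\boldsymbol h\|_2\le\sqrt{8/M}\,\|\boldsymbol\Phi\boldsymbol h\|_2+\frac{\|\boldsymbol h\|_1}{4\sqrt s}.\tag{17}$$

*3) Recovery:* Let $\boldsymbol x=\mathrm{vec}(\boldsymbol B)$, $\boldsymbol h=\mathrm{vec}(\widehat{\boldsymbol B})-\boldsymbol x$, and $\sigma=\sigma_s(\boldsymbol x)_1$. Let $S$ index $s$ entries of $\boldsymbol x$ of largest modulus. Both $\boldsymbol x$ and $\boldsymbol x+\boldsymbol h$ are feasible for (7), so $\|\boldsymbol\Phi\boldsymbol h\|_2\le2\sqrt M\eta_0$. Minimality gives

$$\|\boldsymbol x_S\|_1+\sigma\ge\|\boldsymbol x+\boldsymbol h\|_1\ge\|\boldsymbol x_S\|_1-\|\boldsymbol h_S\|_1+\|\boldsymbol h_{S^c}\|_1-\sigma.$$

Hence $\|\boldsymbol h\|_1\le2\|\boldsymbol h_S\|_1+2\sigma\le2\sqrt s\|\boldsymbol h\|_2+2\sigma$. Substituting into (17) and rearranging,

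$$\|\boldsymbol h\|_2\le\sigma/\sqrt s+4\sqrt8\,\eta_0\le\sigma/\sqrt s+12\eta_0.$$

Since $\|\boldsymbol A-\widehat{\boldsymbol A}\|_F=\sqrt{N_f}\|\boldsymbol h\|_2$, this proves (9). ∎

### D. Proof of Theorem 4

Expand $a_\ell(\zeta)=\sum_{r\in\mathbb Z}c_{\ell,r}e^{-\mathrm ir\zeta}$. Integration by parts gives $|c_{\ell,r}|\le\kappa_p|r|^{-p}$ for $r\ne0$. Evaluating the series at $\zeta_i$ and comparing with (5) gives

$$B_{\ell,k}=\sum_{r\equiv k\ (\mathrm{mod}\ N_f)}(-1)^rc_{\ell,r}.$$

Each Fourier coefficient thus contributes to exactly one entry of $\boldsymbol B$. At most $s_{\max}$ rows of $\boldsymbol B$ are nonzero. In each of them, keep only the terms with $|r|\le j$, and leave the other rows zero. The resulting matrix has at most $(2j+1)s_{\max}$ nonzero entries. Its entrywise $\ell_1$ distance from $\boldsymbol B$ is at most

$$2\kappa_ps_{\max}\sum_{r>j}r^{-p}\le\frac{2\kappa_ps_{\max}}{(p-1)j^{p-1}}.\qquad∎$$
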